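# Oracle Inference for Truncated Linear Regression Models with Extreme Thresholds and Many Predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The two-way truncated linear regression model of Teng and Zhang was designed to find thresholds in the tails of the predictors, but its theory covers only a fixed number of predictors and thresholds in a compact set. This article removes both restrictions, using a modified penalty and an exhaustive search. Under rank, local regularity and signal-strength conditions, the estimator recovers the active predictors, the number of thresholds and the zero slopes. Its coefficients are asymptotically equivalent to oracle least squares and are asymptotically normal. The dimension $p$ may be far larger than $n$, the number of active predictors may grow slowly, and the thresholds may drift into the tails.

We also determine how far they may drift when the errors are $N(0,\sigma^2)$ and the predictors are standardized Gaussian with smallest covariance eigenvalue at least $1-\rho$. Suppose that a predictor acts, with a slope $\beta$ of constant order, only on a tail holding $k$ expected observations, where $k\to\infty$ and $k=o(n)$. The required signal strength is $k\log(n/k)\min(\beta^2/\sigma^2,1-\rho)\ge(1+\eta)\log p$ for some $\eta>0$. In the equicorrelated design, no method can identify the predictor when the left side is at most $(1-\eta)\log p$.

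**KEYWORDS:** Asymptotic normality; Extreme thresholds; High dimension; Phase transition; Selection consistency

## 1. Introduction

Threshold regression lets a slope change at an unknown point while keeping the interpretation of a linear model on each segment. In fixed dimension, Chan (1993) and Hansen (2000) showed that estimating the threshold does not affect the limit law of the slopes. Lee, Seo, and Shin (2016) and Lee et al. (2018) treated many regressors with one designated threshold variable. Predictor-specific cut points in high dimension were studied by Bussy et al. (2022) for the Cox model and by Lin et al. (2022) for the logistic model.

Teng and Zhang (2024) proposed the two-way truncated linear regression (TWT-LR) model, which gives every predictor up to two thresholds, together with an extremely thresholding penalty (ETP). Their main results are consistency, a rate of $n$ for the thresholds, and oracle asymptotic normality of the coefficients. These results assume fixed $p$ and a compact threshold space, so every nonempty segment holds a fixed fraction of the sample. They therefore do not describe the sparsely populated tails that motivate the model. High-dimensional selection theory and truncation at more than two points are left open in that article.

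A separate literature describes the limits of variable selection through mutual information. Jin, Kim, and Rao (2011) obtained exact constants for Gaussian linear models. Aksoylar, Atia, and Saligrama (2017) and Scarlett and Cevher (2017) treated general observation models with iid predictors, and Aksoylar and Saligrama (2014) allowed conditionally iid predictors. The procedures in these three general treatments know the sparsity, the observation model and a prior for the coefficients. Wang, Wainwright, and Ramchandran (2010) gave necessary conditions for predictors that are rarely nonzero. The form of our information condition, and the method of our lower bound, come from this literature.

This article makes four contributions.

(a) We prove exact structure recovery, threshold rates and oracle normality with growing $p$, slowly growing sparsity, any fixed bound on the number of thresholds per predictor, and segments of vanishing probability. The conditions are Assumptions 1–3 below.

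(b) For Gaussian errors, penalized least squares selects the right predictors under a mutual information condition, whatever their joint distribution. It is not given that distribution, the sparsity, the coefficients or the error variance. When $\log p$ is large enough, the condition is sharp for conditionally iid designs.

(c) For still larger $p$, a variant attains the same boundary when the error density is unknown and has finite fourth moment and finite Fisher information.

(d) For Gaussian errors and designs, we find the number of tail observations that oracle inference requires. The constant is exact for independent and equicorrelated predictors. We know of no earlier result of this kind for threshold regression.

Section 2 gives the model, and Section 3 gives the estimator and its theory. Section 4 treats the fixed-dimensional and Gaussian cases, and Section 5 concludes. Proofs are in Appendix A.

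## 2. Model Specification

For each $n$, we observe $n$ iid copies of $(X,Y)$ with $X\in\mathbb R^p$. Their law may depend on $n$, and

$$
Y=f(X)+\epsilon,\qquad f(x)=\beta_0+\sum_{j\in S}f_j(x_j),\qquad f_j(x)=x\,b_j(x). \tag{2.1}
$$

The active set $S$ has $s\ge1$ elements. Each $b_j$ is a nonzero left-continuous step function with at most $M$ jumps, where $M\ge1$ is fixed and known. A jump point is a *threshold* $\tau=(j,c)$, and $\delta_\tau\ne0$ is the change of slope there. The case $M=2$ is the TWT-LR model, written in terms of the slopes on the segments.

A *configuration* $\mathbf c$ on $A\subset\{1,\dots,p\}$ assigns at most $M$ thresholds to each $j\in A$. Let $N(\mathbf c)$ be their total number. The matrix $\mathbb Z(\mathbf c)$ has an intercept column and one column $(X_{ij}1\{X_{ij}\in I\})_{i\le n}$ for each segment $I$ of each $j\in A$. Its residual sum of squares is $\mathrm{RSS}(\mathbf c)$.

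The true configuration is $\mathbf c_0$, and $\mathbb Z=\mathbb Z(\mathbf c_0)$. Write $z_0=1,z_1,z_2,\dots$ for its regressors, $\boldsymbol\beta=(\beta_l)$ for their coefficients, and $R=\{0\}\cup\{l:\beta_l\neq0\}$. The *oracle* estimator $\tilde{\boldsymbol\beta}_R$ is least squares on the columns $\mathbb Z_R$.

## 3. Estimation and Asymptotic Theory

### 3.1. Estimation

On the scale of the residual sum of squares, the ETP charges $\lambda_n\to0$ for each observation covered by a term. A spurious term covering only the largest value of a predictor is then almost free, although it removes a whole squared residual. An unrestricted search in the tails calls for a different penalty. Like the ETP, ours involves no coefficients and needs no rescaling of the predictors.

Thresholds are searched among the observed values of each predictor, other than the largest. This loses nothing: every configuration has the same column space as one of this kind with no more thresholds. There are at most $n^{M|A|}$ such configurations on $A$. Put $L(\mathbf c)=n\log\{1+\mathrm{RSS}(\mathbf c)\}$, and let $\omega_n$ be a tuning sequence.

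**Step 1.** Select the predictors by
$$
\hat S\in\arg\min_A\Big\{\min_{\mathbf c\text{ on }A}L(\mathbf c)+2|A|\log p+\omega_n|A|^2\Big\}. \tag{3.1}
$$

**Step 2.** Let $\hat{\mathbf c}$ minimize $L(\mathbf c)+\omega_n|\hat S|N(\mathbf c)$ over configurations on $\hat S$. Put $\hat{\mathbb Z}=\mathbb Z(\hat{\mathbf c})$.

**Step 3.** Fit least squares on $\hat{\mathbb Z}$. Delete each non-intercept column whose squared norm times its squared coefficient is at most $|\hat S|\log n$. Refit on the remaining set $\hat R$ to get $\hat{\boldsymbol\beta}_{\hat R}$, and let $\hat\sigma^2$ be the mean squared residual.

Criterion (3.1) is a variant of the extended BIC of Chen and Chen (2008).

For an unknown error density we use a second version of Step 1. Let $\mathcal H$ consist of the histogram densities on $2\lceil\sqrt n\rceil$ adjacent bins of width $n^{-1/4}$, placed symmetrically about zero, with bin probabilities that are multiples of $1/n$. Let $\mathcal G(\mathbf c)$ be an $n^{-2}$-net of the ball of radius $n$ in the column space of $\mathbb Z(\mathbf c)$. It is chosen from that space alone and has at most $(3n^3)^{\operatorname{rank}\mathbb Z(\mathbf c)}$ points. The *histogram version* replaces $L$, in Step 1 only, by
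$$
L^*(\mathbf c)=-2\max_{g\in\mathcal G(\mathbf c),\ \tilde\psi\in\mathcal H}\ \sum_{i=1}^n\log\tilde\psi(Y_i-g_i).
$$

### 3.2. Asymptotic Theory

Throughout, $\sigma$, $\kappa$ and $\eta$ are fixed positive constants. We allow an unobserved auxiliary variable $U$, such as a common factor, drawn with each observation. It enters only the conditions and may be taken constant.

**Assumption 1 (Errors and tuning).** We have $EY^2=o(n)$ and $s^2\omega_n\log n\le n$, and one of the following holds.

- **(A)** $E(\epsilon\mid X)=0$, $E(\epsilon^2\mid X)=\sigma^2$ and $E(|\epsilon|^q\mid X)\le1/\kappa$ for a fixed $q>2$. Also $\omega_n/\{n^{2/q}\log(np)\}\to\infty$.
- **(B)** $\epsilon\sim N(0,\sigma^2)$ is independent of $(X,U)$, and $\omega_n=(4M+14)\log n$.
- **(C)** $\epsilon$ is independent of $(X,U)$ and has a fixed density with mean zero, variance $\sigma^2$, finite fourth moment and finite Fisher information for location. The histogram version is used, with $\omega_n=\sqrt n\log^2n$.

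Standardize the true regressors by $\zeta_0=1$ and $\zeta_l=(z_l-Ez_l)/(Ez_l^2)^{1/2}$ for $l\ge1$, where $0<Ez_l^2<\infty$.

**Assumption 2 (Active design).** For some $\alpha_n$ with $s^4\alpha_n\to0$, the following hold uniformly over regressors and thresholds.

(a) $\lambda_{\min}(E\zeta\zeta')\ge\kappa$ and $E[\zeta_l^21\{\zeta_l^2>n\alpha_n\}]\le\alpha_n$. Every nonzero slope satisfies $n\beta_l^2Ez_l^2/(s\log n)\to\infty$.

(b) Each threshold $\tau=(j,c)$ has a *window* $W=[c-h,c+h]$, with $c=0$ or $h\le|c|/2$. Windows of the same predictor are disjoint. With $m=nP(X_j\in W)$:

- (i) $m\ge1/\alpha_n$ and $m\delta_\tau^2(|c|+h)^2/(s^2\omega_n)\to\infty$.
- (ii) On $W$, $X_j$ has a density whose infimum is at least $\kappa$ times its supremum. For some probability measure $\nu$, the law of $X_{S\setminus\{j\}}$ given $X_j=x$ is at least $\kappa\nu$ for every $x\in W$.
- (iii) $E[\zeta_l^21\{X_j\in W\}]\le\alpha_n$ for all $l\ge0$. For every window $W'$ of a predictor $j'\ne j$ and every $x\in W$, $P(X_{j'}\in W'\mid X_j=x)\le\alpha_n$.

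Part (a) contains a normalized form of the full-rank condition of Teng and Zhang. Part (b) asks for a neighborhood of each threshold that is large enough to reveal the change of slope and small enough to carry little of any regressor.

In case (A), let $\Gamma_j=\inf_gE[\{f(X)-g(X_{-j})\}^2\wedge1]$, where the infimum is over measurable $g$. In cases (B) and (C), let $\psi$ be the error density. For $J\subset S$, let $p_J$ be the conditional density of $Y$ given $(X_{-J},U)$, and put
$$
\iota_J=\log\frac{\psi(\epsilon)}{p_J(Y\mid X_{-J},U)},\qquad \mathcal I_J=E\iota_J .
$$
Thus $\mathcal I_J$ is the mutual information between $X_J$ and $Y$ given $(X_{-J},U)$.

**Assumption 3 (Signal).** In case (A), $\min_{j\in S}n\Gamma_j/(s^2\omega_n)\to\infty$. In cases (B) and (C), $\min_{J\neq\emptyset}n\mathcal I_J/(s^2\omega_n)\to\infty$ and
$$
n\mathcal I_J\ge(1+\eta)|J|\log p\quad\text{for all }J\subset S. \tag{3.2}
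$$

**Theorem 1 (Consistency).** *Under Assumptions 1 and 3, $P(\hat S=S)\to1$. If Assumption 2 also holds, then with probability tending to one every window contains exactly one estimated threshold of its predictor, there are no other estimated thresholds, and $\hat R=R$.*

**Lemma 1.** *Under Assumptions 1–3, for any sequence of true thresholds $\tau=(j,c)$ with estimates $\hat c$,*
$$
\delta_\tau^2\sum_{i=1}^nX_{ij}^2\,1\{c\wedge\hat c<X_{ij}\le c\vee\hat c\}=O_p(1).
$$
*In particular, if $|\delta_\tau c|\to\infty$, then with probability tending to one $\hat c$ and $c$ split the sample identically.*

**Lemma 2.** *Under Assumptions 1–3, $\|\mathbb Z_R(\hat{\boldsymbol\beta}_R-\tilde{\boldsymbol\beta}_R)\|_2\xrightarrow{p}0$.*

**Theorem 2 (Asymptotic Normality).** *Under Assumptions 1–3, for all deterministic nonzero vectors $a_n$,*
$$
\frac{a_n'(\hat{\boldsymbol\beta}_R-\boldsymbol\beta_R)}{\hat\sigma\{a_n'(\hat{\mathbb Z}_R'\hat{\mathbb Z}_R)^{-1}a_n\}^{1/2}}\xrightarrow{d}N(0,1).
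$$
*The same holds with $\sigma$ and $nE[z_Rz_R']$ in place of $\hat\sigma$ and $\hat{\mathbb Z}_R'\hat{\mathbb Z}_R$.*

The constant in (3.2) cannot be lowered.

**Theorem 3 (Sharpness).** *Let the errors be as in (B) or (C), with $EY^2=o(n)$, $s\le n$ and $\log p/\log n\to\infty$. Let $J\subset S$ be nonempty, and suppose that the predictors outside $S\setminus J$ are iid given $(X_{S\setminus J},U)$. For each set $J'$ of $|J|$ such predictors, let $P_{J'}$ be the model in which the components $f_j$, $j\in J$, are moved to $J'$ in increasing order. If $n\mathcal I_J\le(1-\eta)|J|\log p$, then for every estimator the probability of finding the active set, averaged over $J'$, tends to zero.*

**Remark.** Assumption 3 reduces to (3.2) when $\log p\gg s^2\log n$ in case (B), and when $\log p\gg s^2\sqrt n\log^2n$ in case (C). In these ranges, for predictors that are iid given $U$ and under Assumptions 1 and 2, Theorems 1–3 give a complete dichotomy. Above the boundary the full oracle property holds. Below it even the active set cannot be found.

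## 4. Examples

### 4.1. A Fixed Distribution

Let $p$, $f$ and the law of $X$ be fixed, and let $X$ have a density. Suppose that the active predictors have finite second moments and bounded univariate and bivariate densities. Suppose also that the density of $X_S$ is continuous and positive at some point of each threshold hyperplane $\{x_j=c\}$. Take errors as in (A), and $\omega_n=n^a$ with $2/q<a<1$.

The matrix $E\zeta\zeta'$ is nonsingular, because an affine function that vanishes on a set of positive Lebesgue measure is zero. The rest of Assumption 2 holds with $h=1/\log n$ and $\alpha_n\to0$ slowly, by the density bounds and dominated convergence. If $X_j'$ is a conditionally independent copy of $X_j$ given $X_{-j}$, then
$$
4\Gamma_j\ge E[\{f_j(X_j)-f_j(X_j')\}^2\wedge1]>0,
$$
so Assumption 3 holds. Theorem 2 gives
$$
\sqrt n(\hat{\boldsymbol\beta}_R-\boldsymbol\beta_R)\xrightarrow{d}N\big(0,\sigma^2E[z_Rz_R']^{-1}\big).
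$$
This is the conclusion of Theorem 2 of Teng and Zhang. It uses two moments of the predictors and $q>2$ bounded conditional moments of the errors, where they use four of each. The density conditions are additional.

Lemma 1 gives $\hat c-c=O_p(n^{-1})$ for $c\ne0$. At $c=0$ the regression function is continuous and the lemma gives $O_p(n^{-1/3})$, the rate found for continuous threshold models by Hidalgo, Lee, and Seo (2019).

### 4.2. Gaussian Predictors with Extreme Thresholds

Let $X\sim N(0,\Sigma)$ have unit variances and $\lambda_{\min}(\Sigma)\ge1-\rho$, where $\rho\in[0,1)$ is fixed. Take errors and tuning as in (B). Assume that:

- $\beta_0$ is bounded, and all nonzero slopes and all $\delta_\tau$ have absolute values in $[\kappa,1/\kappa]$;
- each threshold is zero or at least $\kappa$ in absolute value;
- thresholds of the same predictor are at least $\kappa$ apart.

Write $\bar\Phi$ for the standard normal tail function. The expected number of observations beyond a threshold is $k_\tau=n\bar\Phi(|c_\tau|)$. Put $k=\min_\tau k_\tau$, with $k=n/2$ if there are no thresholds.

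Each active predictor is assumed to be of one of two types. An *ordinary* predictor has $P\{f_j(X_j)\ne0\}\ge\kappa$, although it may also have thresholds far in the tails. An *extreme* predictor acts only on one or two tails. That is, $f_j(x)=\beta_\tau x$ on $\{x>c_\tau\}$ with $c_\tau>0$, on $\{x\le c_\tau\}$ with $c_\tau<0$, or on one tail of each kind, and $f_j=0$ elsewhere. We require $c_\tau^2/\log(2s)\to\infty$ uniformly over these tails. For an extreme predictor, put
$$
H_j=\sum_{\text{tails }\tau\text{ of }j}k_\tau\log\frac n{k_\tau}\,\min\Big(\frac{\beta_\tau^2}{\sigma^2},\,1-\rho\Big).
$$

**Theorem 4 (Exceedance Boundary).** *In this setting, let $s^{16}=o(k)$ and $s\log p=o(n)$.*

*(a) If $H_j\ge(1+\eta)\log p$ for every extreme predictor, then the conclusions of Theorems 1 and 2 and Lemmas 1 and 2 hold.*

*(b) If all correlations equal $\rho$ and $H_j\le(1-\eta)\log p$ for some extreme predictor, then the conclusion of Theorem 3 holds with $J=\{j\}$.*

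Suppose that $s$ is bounded. If $p$ is at most polynomial in $n$, it is enough that $k\to\infty$, however slowly. This is also necessary, since otherwise a tail is empty with probability not tending to zero. If $\log p=n^a$ with $0<a<1$, the critical expected number of exceedances for a one-sided extreme predictor is
$$
k^*=\frac{n^a}{(1-a)\min(\beta^2/\sigma^2,\,1-\rho)\log n}.
$$
Once $|\beta|\ge\sigma\sqrt{1-\rho}$, a larger fixed slope no longer reduces $k^*$.

## 5. Conclusion

With a modified penalty, oracle inference in the truncated linear model extends to many predictors and to thresholds in the far tails. For conditionally iid designs, in the ranges stated above, it holds up to the point where selection becomes impossible.

The results concern the estimator of Section 3.1 and not the ETP minimizer. The search is exhaustive, and we do not know whether a fast algorithm reaches the same boundary. The permitted growth of $s$ has not been optimized. Finally, the constant $1-\rho$ is exact in the worst case over the stated Gaussian class, but it may be conservative for a particular covariance matrix.

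## Appendix A. Proofs

We write "whp" for "with probability tending to one". The letter $C$ denotes constants that do not depend on $n$. Norms are Euclidean or spectral unless marked, and $\omega=\omega_n$, $\alpha=\alpha_n$. Sample vectors are written $\mathbf Y,\mathbf f,\boldsymbol\epsilon$. In all cases, $\|\boldsymbol\epsilon\|^2/n\xrightarrow{p}\sigma^2$.

### A.1. Auxiliary Bounds

**Noise projections.** Let $\Pi_{\mathbf c}$ project onto the span of $\mathbf f$ and the columns of $\mathbb Z(\mathbf c)$. In case (A),
$$
\max_A\max_{\mathbf c\text{ on }A}\|\Pi_{\mathbf c}\boldsymbol\epsilon\|^2/(|A|+1)=o_p(\omega). \tag{A.1}
$$

To see this, condition on the predictors and truncate the errors at $b=Kn^{1/q}$, with $K\ge1$ fixed. Truncation changes some error with probability at most $CK^{-q}$. The truncated vector has conditional mean of squared norm at most $Cnb^{2-2q}\le C$. There are at most $(pn^M)^a$ configurations with $|A|=a$, and the unit sphere in the range of each projection has a $1/2$-net of size at most $5^{(M+1)a+2}$. Hoeffding's inequality and a union bound give, whp, the bound $Cb^2(a+1)\log(np)$ for all squared projections of the truncated vector. This proves (A.1).

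For $A=S$ the factor $p^a$ is absent, and Gaussian errors need no truncation. Hence $\max_{\mathbf c\text{ on }S}\|\Pi_{\mathbf c}\boldsymbol\epsilon\|^2$ is $O_p(s\omega)$ in case (B). It is $o_p(s\omega)$ in cases (A) and (C), taking $q=4$ for the latter.

Let $\mathbf u$ be the least squares fit for $\mathbf c$ minus $\mathbf f$. Then
$$
\mathrm{RSS}(\mathbf c)\ge\|\boldsymbol\epsilon\|^2+\tfrac12\|\mathbf u\|^2-2\|\Pi_{\mathbf c}\boldsymbol\epsilon\|^2,\qquad \mathrm{RSS}(\mathbf c_0)\le\|\boldsymbol\epsilon\|^2.
$$
Since $s^2\omega=o(n)$, this has two consequences for a possibly random $\mathbf c$.

- **(F1)** If $\|\Pi_{\mathbf c}\boldsymbol\epsilon\|^2=o_p(n)$, then whp $L(\mathbf c)\ge L(\mathbf c_0)-C\|\Pi_{\mathbf c}\boldsymbol\epsilon\|^2$.
- **(F2)** If $L(\mathbf c)\le L(\mathbf c_0)+Cs^2\omega$ and $\|\Pi_{\mathbf c}\boldsymbol\epsilon\|^2=O_p(s\omega)$, then $\|\mathbf u\|^2=O_p(s^2\omega)$.

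**Uniform counts.** Consider $r$ iid observations with law $P$ and empirical law $P_r$, and a class of sets with shatter function $\mathcal S$. The relative deviation inequality (Anthony and Shawe-Taylor 1993) states that $\sup_B(PB-P_rB)/\sqrt{PB}>t$ has probability at most $4\mathcal S(2r)e^{-rt^2/4}$. Thus, except with probability $4\mathcal S(2r)e^{-x}$,
$$
rP_rB\ge rPB/2-2x\quad\text{for all }B. \tag{A.2}
$$
We apply this to the sets $\{|g-f|\ge t\}$, where $t\ge0$ and $g$ has the form (2.1) with at most $s$ predictors. Once the predictors and the positions of the thresholds among $r$ points are fixed, membership depends on the signs of $2r$ affine functions of at most $(M+1)s+2$ parameters. So $\mathcal S(r)\le(pr)^{Cs}$ for $r\geq2$, and $\mathcal S(r)\le r^{Cs}$ if only the predictors in $S$ are used.

**The information density.** In cases (B) and (C), $\psi$ is bounded. Let $\Lambda_J$ be the sum of $\iota_J$ over the sample, so that $\Lambda_\emptyset=0$. Drop the subscript $J$ for the moment, and put $\chi(x)=e^{-x}-1+x$. Since $Ee^{-\iota}\le1$, we have $E\chi(\iota)\le\mathcal I$. Also $x^2\le(2+x_+)\chi(x)$, and
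$$
P(\iota>x)\le P(|Y|>e^{x/3})+2e^{x/3}e^{-x}\sup\psi\le Cne^{-2x/3}.
$$
Splitting at $6\log n$ gives, for large $n$ and all $J$,
$$
E\iota^2\le(2+6\log n)\mathcal I+1/n. \tag{A.3}
$$
For $0<\lambda\le1$ we have $\chi(\lambda x)\le\lambda^2\{\chi(x)+x^2\}$. Hence $Ee^{-\lambda\iota}\le1-\lambda\mathcal I+\lambda^2(9\mathcal I\log n+1/n)$. For $\xi\in(0,1)$, Chernoff's bound with $\lambda=\xi/(18\log n)$ yields
$$
P\{\Lambda_J\le(1-\xi)n\mathcal I_J\}\le\exp\{1-\xi^2n\mathcal I_J/(36\log n)\}. \tag{A.4}
$$

### A.2. Proof of Theorem 1: The Active Set

**Case (A).** Since $L\ge0$, comparison with $S$ in (3.1) gives $\omega|\hat S|^2=O_p(n\log n)$. As $\omega\log n\le n$, it follows that $\omega|\hat S|=O_p(n)$. By (A.1), (F1) applies to the minimizing configuration, and
$$
\omega(|\hat S|^2-s^2)\le o_p(\omega)(|\hat S|+1)+2s\log p .
$$
Because $\log p=o(\omega)$, we get $|\hat S|\le s$ whp. Then (F2) gives $\|\mathbf u\|^2=O_p(s^2\omega)$.

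Now use (A.2) with $x=Cs\log(np)$ on the sets $\{(g-f)^2\ge t\}$, and integrate over $t\in[0,1]$. Whp, every fit that uses at most $s$ predictors and omits some $j\in S$ satisfies $\|\mathbf u\|^2\ge n\Gamma_j/2-Cs\log(np)$. This is of larger order than $s^2\omega$, so $\hat S=S$ whp.

**Cases (B) and (C).** In this part $L$ stands for $L^*$ in case (C). We claim that whp, for every $A$ and every $\mathbf c$ on $A$, with $J=S\setminus A$,
$$
L(\mathbf c)-L(\mathbf c_0)>2\Lambda_J-2|A\setminus S|\log p-\omega(|A|\vee1)-2s1\{J\ne\emptyset\}. \tag{A.5}
$$
The proof uses the Kraft and Markov inequality argument of minimum description length theory (Barron and Cover 1991).

Attach to each $\mathbf c$ a probability density $Q_{\mathbf c}$ on $\mathbb R^n$ that depends only on $\mathbb Z(\mathbf c)$. For fixed $J$, put
$$
Q^J=\sum_{A:\,S\setminus A=J}\ \sum_{\mathbf c\text{ on }A}n^{-M|A|-1}p^{-|A\setminus S|}Q_{\mathbf c}.
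$$
The weights sum to at most $n^{-1}\sum_a1/a!\le1$, and $Q^J$ is determined by the predictors outside $J$. Conditioning on those predictors and the $U_i$ shows that $Q^J(\mathbf Y)/\prod_ip_J(Y_i\mid X_{i,-J},U_i)$ has mean at most one. Apply Markov's inequality at level $n$ for $J=\emptyset$ and at level $ne^s$ otherwise. With probability at least $1-2/n$, for all $\mathbf c$,
$$
\begin{aligned}
-2\log Q_{\mathbf c}(\mathbf Y)\ge{}&-2\sum_i\log\psi(\epsilon_i)+2\Lambda_J-2|A\setminus S|\log p\\
&-(2M|A|+4)\log n-2s1\{J\ne\emptyset\}.
\end{aligned} \tag{A.6}
$$

In case (B), let $P_{\mathbf c}$ project onto the columns of $\mathbb Z(\mathbf c)$. Following the $g$-prior construction of Zellner (1986), let $Q_{\mathbf c}$ be the average of the densities $N(0,v\{I+(n^2-1)P_{\mathbf c}\})$ over $v=i/(2n)$, $1\le i\le n^2$. Whp $\|\mathbf Y\|^2\le n^2/4$. On this event some grid value has $nv\in[\mathrm{RSS}(\mathbf c)+\frac12,\mathrm{RSS}(\mathbf c)+1]$, and the quadratic form in its exponent is $\{\mathrm{RSS}(\mathbf c)+\|P_{\mathbf c}\mathbf Y\|^2/n^2\}/v\le n$. Keeping only this component,
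$$
-2\log Q_{\mathbf c}(\mathbf Y)\le L(\mathbf c)+n\log(2\pi e/n)+\{(2M+2)|A|+6\}\log n .
$$
Also, whp,
$$
L(\mathbf c_0)+n\log\frac{2\pi e}n\le n\log\frac{2\pi e\|\boldsymbol\epsilon\|^2}{n}+\frac n{\|\boldsymbol\epsilon\|^2}\le-2\sum_i\log\psi(\epsilon_i)+\log n .
$$
Combining these with (A.6) leaves the remainder $\{(4M+2)|A|+11\}\log n<\omega(|A|\vee1)$. This proves (A.5) in case (B).

In case (C), let $Q_{\mathbf c}$ be the average of $\prod_i\tilde\psi(y_i-g_i)$ over $\mathcal G(\mathbf c)\times\mathcal H$. Then
$$
-2\log Q_{\mathbf c}(\mathbf Y)\le L^*(\mathbf c)+C(\sqrt n+|A|)\log n.
$$
Whp $\|\mathbf f\|\le n$, $\max_i|\epsilon_i|<n^{1/4}$, and no error lies within $n^{-2}$ of a bin edge. The net point nearest to $\mathbf f$ then has residuals in the same bins as the errors.

Extend the bins to the whole line, and let $\bar\psi$ be the bin average of $\psi$. The empirical histogram belongs to $\mathcal H$ and maximizes the likelihood, so $L^*(\mathbf c_0)\le-2\sum_i\log\bar\psi(\epsilon_i)$ whp. On a bin of width $w$, the Cauchy–Schwarz inequality gives $(\psi-\bar\psi)^2\le(\int|\psi'|)^2\le w\bar\psi\int\psi'^2/\psi$, with integrals over that bin. Summing over bins,
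$$
\int\psi\log(\psi/\bar\psi)\le\int(\psi-\bar\psi)^2/\bar\psi\le Cn^{-1/2}.
$$
Thus the log likelihood ratio $\sum_i\log(\psi/\bar\psi)(\epsilon_i)$ has mean at most $C\sqrt n$. Its negative part has mean at most one, so the ratio is at most $\sqrt n\log n$ whp. The total remainder is $O\{(\sqrt n+|A|)\log n\}$, and (A.5) follows.

It remains to use (A.5). If $A\supsetneq S$, the criterion at $A$ exceeds that at $S$ by more than $\omega(|A|^2-s^2-|A|)\ge0$. If $J\ne\emptyset$, the excess is at least
$$
2\Lambda_J-2|J|\log p-\omega(s^2+1)-2s.
$$
Choose $\xi$ with $1-\xi>1/(1+\eta)$. By (A.4), Assumption 3 and a union bound over $2^s$ sets, this expression is positive for all nonempty $J$ whp. Hence $\hat S=S$ whp.

### A.3. Proof of Theorem 1: The Thresholds

Work on the event $\{\hat S=S\}$. Whp, every configuration on $S$ satisfies $L(\mathbf c)>L(\mathbf c_0)-s\omega$. This follows from (A.5) in case (B) and from (F1) otherwise. Hence $N(\hat{\mathbf c})\le N(\mathbf c_0)$. Also $L(\hat{\mathbf c})\le L(\mathbf c_0)+Ms^2\omega$, so (F2) gives
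$$
\|\mathbf u\|^2=O_p(s^2\omega) \tag{A.7}
$$
for the Step 2 fit.

Let $g$ be any function of the form (2.1) on $S$ with no threshold of predictor $j$ in the window $W$ of $\tau=(j,c)$. Fix the other coordinates and take $t\in[c-h/4,c]$. The second difference of $g-f$ at $x_j=t-h/2,\ t,\ t+h/2$ equals $-\delta_\tau(t+h/2)$, and $|t+h/2|\ge(|c|+h)/4$. So at one of these three points,
$$
|g-f|\ge|\delta_\tau|(|c|+h)/16. \tag{A.8}
$$
As $t$ varies, the three points cover disjoint intervals. Thus (A.8) holds on a subset of $W$ of length at least $h/4$. By Assumption 2(b)(ii), it has probability at least $\kappa^2/8$ given $X_j\in W$.

By Chebyshev's inequality, whp each window holds $r\ge m/2$ observations, and $m/s^4\to\infty$. Apply (A.2) conditionally within each window, with $x=Cs\log r$. Whp, for all windows and all such $g$, at least $\kappa^2m/64$ observations satisfy (A.8). For the Step 2 fit, this would contradict (A.7) by Assumption 2(b)(i).

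Every window therefore contains an estimated threshold. Since $N(\hat{\mathbf c})\le N(\mathbf c_0)$, each contains exactly one and there are no others. It follows that $\hat{\mathbf c}$ minimizes RSS among configurations on $S$ with at most $N(\mathbf c_0)$ thresholds. We work on this event in Sections A.4 and A.5, where we also prove that $\hat R=R$.

### A.4. Perturbation Bounds and Proof of Lemma 1

Let $\bar{\mathbb Z}$ have entries $\zeta_l(X_i)/\sqrt n$, and put $d_l=(nEz_l^2)^{1/2}$. Let $\mathbb D$ be $\hat{\mathbb Z}-\mathbb Z$ with column $l$ divided by $d_l$, and set $\mathbb H=\bar{\mathbb Z}+\mathbb D$. For a coefficient vector $b$, define
$$
\theta_l(b)=d_lb_l\quad(l\ge1),\qquad\theta_0(b)=\sqrt n\Big(b_0+\sum_{l\ge1}b_lEz_l\Big).
$$
Then $\mathbb Zb=\bar{\mathbb Z}\theta(b)$ and $\hat{\mathbb Z}b=\mathbb H\theta(b)$. Write $\Delta=(\hat{\mathbb Z}-\mathbb Z)\boldsymbol\beta=\sum_\tau\Delta_\tau$, where
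$$
\Delta_\tau=\pm\delta_\tau\big(X_{ij}1\{c\wedge\hat c<X_{ij}\le c\vee\hat c\}\big)_{i\le n}.
$$
Within each window, order the observations on each side of $c$ by their distance from $c$. Then $\Delta_\tau$ is supported on an initial run of one of these two orderings. We need four bounds.

**(P1) The Gram matrix.** Truncating one factor $\zeta_l$ at $\sqrt{n\alpha}$ shows that each entry of $\bar{\mathbb Z}'\bar{\mathbb Z}-E\zeta\zeta'$ has expected absolute value at most $C\sqrt\alpha$. The norm of this matrix is therefore $O_p(s^2\sqrt\alpha)=o_p(1)$. The same truncation shows that the largest squared row norm of $\bar{\mathbb Z}$ is $O_p(s\alpha)$. Also $E\|\bar{\mathbb Z}'\boldsymbol\epsilon\|^2\le Cs$.

**(P2) The windows.** Suppose that the segment of $z_l$ ends at $\tau$. It then contains half of $W$, so Assumption 2(b) gives $E[X_j^21\{X_j\in W\}]\le CE[z_l^21\{X_j\in W\}]\le C\alpha Ez_l^2$. By Markov's inequality, and by Doob's inequality along the orderings conditionally on the predictors,
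$$
\|\mathbb D\|_F^2+\|\mathbb D'\boldsymbol\epsilon\|^2=O_p(s\alpha).
$$
With Assumption 2(b)(iii), the rows of $\mathbb H$ that belong to at least one window have total squared norm $O_p(s^2\alpha)$. With (P1), we also obtain, uniformly in $x$,
$$
\|\mathbb Hx\|^2=\{1+o_p(1)\}\|\bar{\mathbb Z}x\|^2=\{1+o_p(1)\}\,x'E[\zeta\zeta']x . \tag{A.9}
$$

**(P3) Overlaps.** Call an observation in a window *shared* if it also lies in a window of another predictor. We claim that shared observations carry a fraction $O_p(s^2\alpha)$ of $\|\Delta_\tau\|^2$, uniformly in $\tau$.

Given the values of predictor $j$, the indicators of being shared are independent with means at most $Ms\alpha$. Dominate them by iid Bernoulli variables, and apply the maximal inequality to the reverse martingale of their averages. A union bound shows that the largest proportion of shared observations, over all initial runs in all windows, is $O_p(s^2\alpha)$.

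If $h\le|c|/2$, the weights $X_{ij}^2$ in $W$ differ by a factor of at most nine, and the claim follows.

Suppose that $c=0$. Since $s^2\alpha=o(\sqrt\alpha)$, whp no run of length at most $\alpha^{-1/2}$ contains a shared observation. By binomial Chernoff bounds, whp, in all windows and for all $r\ge\alpha^{-1/2}/2$, the interval from $c$ to the $r$th observation has probability between $r/(2n)$ and $2r/n$. By Assumption 2(b)(ii), in any run of length $r>\alpha^{-1/2}$ the largest weight is then at most $C$ times the $\lceil r/2\rceil$th weight. It is therefore at most $C$ times the average weight, and the claim follows again.

Summing over unshared observations gives $\sum_\tau\|\Delta_\tau\|^2\le2\|\Delta\|^2$ whp.

**(P4) Noise near a threshold.** There are variables $\Xi_\tau\ge0$ with $P(\Xi_\tau>x)\le C/x$ such that
$$
|\boldsymbol\epsilon'\Delta_\tau|\le\|\Delta_\tau\|^2/16+\Xi_\tau .
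$$
This is the usual maximal inequality step for change points (see Bai 1997). For a run, put $T=\sum\delta_\tau X_{ij}\epsilon_i$ and $V=\sum\delta_\tau^2X_{ij}^2$. Let $\Xi_\tau$ be the maximum of $|T|-V/16$ over all runs, including the empty one. If $\Xi_\tau>x$, then for some integer $r\ge0$ there is a run with $V\le2^rx$ and $|T|>2^rx/32$. Kolmogorov's inequality bounds the probability of this by $C/(2^rx)$, and we sum over $r$. A union bound gives $\sum_\tau\Xi_\tau=O_p(s^2)$.

**A joint bound.** Let $\hat b$ be the least squares coefficient vector on $\hat{\mathbb Z}$, and put $\theta=\theta(\hat b-\boldsymbol\beta)$. Then $\mathbf u=\mathbb H\theta+\Delta$. By (P2), $\|\mathbb H'\Delta\|=O_p(s\sqrt\alpha)\|\Delta\|$, so the cross term in $\|\mathbf u\|^2$ is negligible. Since $\mathrm{RSS}(\hat{\mathbf c})\le\|\boldsymbol\epsilon\|^2$, whp
$$
\frac\kappa4\|\theta\|^2+\frac12\|\Delta\|^2\le\|\mathbf u\|^2\le2\boldsymbol\epsilon'\mathbf u\le O_p(\sqrt s)\|\theta\|+\frac14\|\Delta\|^2+O_p(s^2).
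$$
Therefore
$$
\|\theta\|+\|\Delta\|=O_p(s),\qquad\|\mathbb H'\Delta\|=O_p(s^2\sqrt\alpha)=o_p(1). \tag{A.10}
$$

**Proof of Lemma 1.** Let $\hat\delta_\tau$ be the fitted change of slope, and put $\lambda=\hat\delta_\tau/\delta_\tau$. Both adjacent segments have $d_l^2\ge m(|c|+h)^2/C$. So (A.10) and Assumption 2(b)(i) give $\lambda=1+o_p(1)$.

Move $\hat c$ back to $c$ while keeping $\hat b$ fixed. This changes $\mathbf u$ to $\mathbf u-\lambda\Delta_\tau$ and cannot lower the residual sum of squares. Hence
$$
\mathbf u'\Delta_\tau\le\boldsymbol\epsilon'\Delta_\tau+\lambda\|\Delta_\tau\|^2/2.
$$
On the other hand, (P2), (P3) and (A.10) give
$$
\mathbf u'\Delta_\tau=\|\Delta_\tau\|^2+\theta'\mathbb H'\Delta_\tau+(\Delta-\Delta_\tau)'\Delta_\tau\ge\|\Delta_\tau\|^2-O_p(s^2\sqrt\alpha)\|\Delta_\tau\|.
$$
With (P4), these inequalities imply $\|\Delta_\tau\|^2=O_p(1)$. For the last assertion, each misassigned observation contributes at least $\delta_\tau^2c^2/4$ to $\|\Delta_\tau\|^2$. ∎

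### A.5. Proofs of Lemma 2 and Theorem 2, and Completion of Theorem 1

Let $K$ be either $R$ or the set of all columns. In the $\theta$ coordinates, the estimation errors of least squares on $\hat{\mathbb Z}_K$ and on $\mathbb Z_K$ are
$$
\hat\theta=(\mathbb H_K'\mathbb H_K)^{-1}\mathbb H_K'(\boldsymbol\epsilon-\Delta),\qquad
\tilde\theta=(\bar{\mathbb Z}_K'\bar{\mathbb Z}_K)^{-1}\bar{\mathbb Z}_K'\boldsymbol\epsilon .
$$
Both $\|\tilde\theta\|$ and $\|\bar{\mathbb Z}_K\tilde\theta\|$ are $O_p(\sqrt s)$. Put $\mathbf e=\boldsymbol\epsilon-\bar{\mathbb Z}_K\tilde\theta$. Then $\mathbb H_K(\hat\theta-\tilde\theta)$ is the projection of $\mathbf e-\Delta-\mathbb D_K\tilde\theta$ onto the columns of $\mathbb H_K$, and $\mathbb H_K'\mathbf e=\mathbb D_K'\mathbf e$. By (P2), (A.9) and (A.10), whp
$$
\|\mathbb H_K(\hat\theta-\tilde\theta)\|\le C\big(\|\mathbb D'\boldsymbol\epsilon\|+\|\mathbb D\|\|\bar{\mathbb Z}_K\tilde\theta\|+\|\mathbb H'\Delta\|\big)+\|\mathbb D\|\|\tilde\theta\|=o_p(1). \tag{A.11}
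$$

First let $K$ contain all columns. Then $\max_{l\ge1}d_l|\hat b_l-\beta_l|=O_p(\sqrt s)$. By (A.9), column $l$ of $\hat{\mathbb Z}$ has norm $d_l\{1+o_p(1)\}$, uniformly in $l$. Assumption 2(a) now shows that Step 3 deletes exactly the zero slopes whp. This completes Theorem 1.

Next let $K=R$. Then (A.11) and (A.9) give Lemma 2.

For Theorem 2, put $\varsigma^2=a_n'(\mathbb Z_R'\mathbb Z_R)^{-1}a_n$. Conditionally on the predictors,
$$
a_n'(\tilde{\boldsymbol\beta}_R-\boldsymbol\beta_R)/\varsigma=\sum_iw_i\epsilon_i,\qquad\sum_iw_i^2=1.
$$
Each $w_i^2$ is at most the $i$th leverage, and the largest leverage is $o_p(1)$ by (P1). Lyapunov's theorem gives the limit $N(0,\sigma^2)$. By the Cauchy–Schwarz inequality and Lemma 2, $a_n'(\hat{\boldsymbol\beta}_R-\tilde{\boldsymbol\beta}_R)/\varsigma=o_p(1)$. Equation (A.9) allows either replacement of the Gram matrix. Finally, the refitted vector is within $O_p(s)=o_p(\sqrt n)$ of $\mathbf f$, so $\hat\sigma\xrightarrow{p}\sigma$. ∎

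### A.6. Proof of Theorem 3

We use the change of measure of Verdú and Han (1994), as in Scarlett and Cevher (2017). By conditional independence, $p_J$ depends only on $(X_{S\setminus J},U)$. Let $Q$ be the law of the sample when $(X,U)$ keeps its distribution and $Y$ is drawn from $p_J$. By symmetry, the log likelihood ratio of $P_{J'}$ to $Q$ has, under $P_{J'}$, the law of $\Lambda_J$.

Let $B_{J'}$ be the event that the estimator returns $(S\setminus J)\cup J'$. For every $t$,
$$
P_{J'}(B_{J'})\le P(\Lambda_J>t)+e^tQ(B_{J'}).
$$
These events are disjoint, and there are $\binom{p-s+|J|}{|J|}\ge(p/s)^{|J|}$ of them. Take $t=(1-\eta/2)|J|\log p$. By (A.3) and Chebyshev's inequality, the average success probability is at most
$$
C\log n/\log p+(sp^{-\eta/2})^{|J|},
$$
which tends to zero. ∎

### A.7. Proof of Theorem 4

Assumption 1 holds because $EY^2\le Cs^2$ and $s=o(n^{1/16})$. Since $k\le k_\tau\le n/2$ and $k\to\infty$, we have $\log k_\tau\cdot\log(n/k_\tau)\ge(\log n)/C$. Hence
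$$
k_\tau\log(n/k_\tau)\ge\frac{k\log n}{C\log k}. \tag{A.12}
$$

**Assumption 2(b).** Put $a=k^{-1/4}$, $h=a/(1+|c|)$ and $\alpha=Ca$. Then $s^4\alpha\to0$ and $m\asymp ak_\tau$. For $c\ne0$ we have $c^2\ge\log(n/k_\tau)/C$, so (A.12) gives (i). For $c=0$ we have $mh^2\asymp na^3\ge n^{1/4}$, which also gives (i).

The normal density $\phi$ varies over $W$ by a bounded factor. As $x$ ranges over $W$, the conditional Gaussian law of $X_{S\setminus\{j\}}$ moves along a line by a bounded Mahalanobis distance. The pointwise infimum of these conditional densities thus has mass bounded below, which proves (ii).

The conditional density of one predictor given another is bounded. This gives (iii) for other predictors and for the constant. A segment ending at $c$ has $Ez_l^2\ge(1+|c|)\phi(c)/C$, whereas $E[X_j^21\{X_j\in W\}]\le Ca(1+|c|)\phi(c)$. This gives the rest of (iii).

**Assumption 2(a).** Each segment has length at least $\kappa$ and probability at least $k/(Cn)$. On it, the conditional fourth moment of $X_j$ is at most $C$ times the squared conditional second moment. So $E\zeta_l^4\le Cn/k$, and the truncated second moment is at most $C/(k\alpha)\le\alpha$. The slope condition follows from (A.12) and the lower bound on $Ez_l^2$ above; for a predictor without thresholds, $Ez_l^2=1$.

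For the rank condition we use Hermite expansions, as in Guo and Zhang (2022). By the Schur product theorem, every positive integer entrywise power of $\Sigma$ has smallest eigenvalue at least $1-\rho$. Therefore
$$
\operatorname{Var}\sum_jg_j(X_j)\ge(1-\rho)\sum_j\operatorname{Var}g_j(X_j).
$$
If $g_j$ is a combination of the regressors of predictor $j$, it equals $bx$ on some subinterval of $[0,1]$ of length at least $1/(M+1)$. On that interval, $\int(bx-\mu)^2\phi\ge\mu^2/C$ for all $b$ and $\mu$. Taking $\mu=Eg_j$ gives $Eg_j^2\le C\operatorname{Var}g_j$. Regressors of one predictor have disjoint supports, so $\lambda_{\min}(E\zeta\zeta')\ge1/C$.

**Information in an ordinary predictor.** For part (a), take $U$ constant. We claim that $\mathcal I_{\{j\}}\ge1/C$ for ordinary $j$. Suppose instead that it tends to zero along a subsequence, and let $X_j'$ be a conditionally independent copy of $X_j$ given $X_{-j}$. By Pinsker's inequality, the total variation distance between the laws of $\epsilon$ and $\epsilon+f_j(X_j)-f_j(X_j')$ tends to zero. Characteristic functions then show that $f_j(X_j)-f_j(X_j')\xrightarrow{p}0$.

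However, $(X_j,X_j')$ is standard bivariate normal with correlation in $[0,\rho]$. Moreover, $f_j$ is linear with absolute slope at least $\kappa$ on an interval of length at least $1/C$ inside $[-C,C]$. This is a contradiction.

By the chain rule, $\mathcal I_J\ge\mathcal I_{\{j\}}$ for $j\in J$. Since $s\log p=o(n)$, Assumption 3 holds for every $J$ that contains an ordinary predictor.

**Information in extreme predictors: lower bound.** Let $J$ contain only extreme predictors. Sums over $\tau$ now run over their tails, and all limits are uniform in $J$. Write $T_\tau$ for the tail event, and put
$$
F=\sum_{j\in J}f_j(X_j),\qquad Y'=F+\epsilon,\qquad\pi_\tau=P(T_\tau\mid X_{-J}).
$$
Note that $Y'$ is a function of $(Y,X_{-J})$. Fix $\xi\in(0,1)$, and define
$$
t_\tau=(1-\xi)^2\min(\beta_\tau^2/\sigma^2,1-\rho)\,c_\tau^2/2,
$$
$$
B_\tau=T_\tau\cap\{\pi_\tau\le e^{-t_\tau}/s\}\cap\{|Y'|\ge(1-\xi)|\beta_\tau c_\tau|\},\qquad\Psi=\max_\tau t_\tau1_{B_\tau}.
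$$
Let $\tilde P$ make $X_J$ and $Y$ conditionally independent given $X_{-J}$, with their conditional laws unchanged. The Donsker–Varadhan inequality gives
$$
\mathcal I_J\ge E\Psi-\log\tilde Ee^\Psi\ge E\Psi-\sum_\tau e^{t_\tau}\tilde P(B_\tau). \tag{A.13}
$$
The last event in $B_\tau$ requires $F\ne0$ or $|\epsilon|\ge(1-\xi)|\beta_\tau c_\tau|$, and the latter has probability at most $e^{-t_\tau}$. Hence
$$
\tilde P(B_\tau)\le e^{-t_\tau}\{P(F\ne0)/s+k_\tau/n\}.
$$
There are at most $2s$ tails, so the sum in (A.13) is at most $3\sum_\tau k_\tau/n$.

We next bound $E\Psi$ from below. Consider an upper tail; lower tails are symmetric. Given $X_{-J}$, the variable $X_j$ is $N(\mu,v)$ with $1-\rho\le v\le1$. The residual $V=(X_j-\mu)/\sqrt v$ is standard normal and has correlation $\sqrt v$ with $X_j$. Conditionally on $T_\tau$, we have $X_j=c_\tau+o_p(1)$ and $V=\sqrt v\,c_\tau+O_p(1)$. Thus
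$$
\pi_\tau=\bar\Phi\{V-(X_j-c_\tau)/\sqrt v\}\le\exp[-\{1-\rho-o_p(1)\}c_\tau^2/2].
$$
Since $\log s=o(c_\tau^2)$, the events $\pi_\tau\le e^{-t_\tau}/s$ and $|\epsilon|\le\xi|\beta_\tau c_\tau|$ both have conditional probability tending to one. Together they imply $B_\tau$ when $T_\tau$ is the only tail event that occurs.

Simultaneous tail events are negligible. Two tails of one predictor are disjoint. For tails of different predictors, put $x=(|c_\tau|+|c_{\tau'}|)/2$ and $\gamma=\{2/(1+\rho)\}^{1/2}>1$. All correlations are at most $\rho$ in absolute value, so
$$
(t_\tau+t_{\tau'})P(T_\tau\cap T_{\tau'})\le4x^2\bar\Phi(\gamma x)\le4x^2e^{-(\gamma^2-1)x^2/2}\bar\Phi(x)=o(1/s)\frac{k_\tau\vee k_{\tau'}}n .
$$
Summing over pairs gives $E\Psi\ge\{1-o(1)\}\sum_\tau t_\tau k_\tau/n$.

Now $t_\tau\to\infty$, $c_\tau^2/2\sim\log(n/k_\tau)$, and $\xi$ is arbitrary. So (A.13) yields
$$
n\mathcal I_J\ge\{1-o(1)\}\sum_{j\in J}H_j.
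$$
With (A.12), this verifies Assumption 3 with $\eta/2$ in place of $\eta$, and proves part (a).

**Information in an extreme predictor: upper bound.** In the equicorrelated design, write $X_l=\sqrt\rho\,U+\sqrt{1-\rho}\,V_l$ with $U,V_1,\dots,V_p$ independent standard normal variables. Take $J=\{j\}$ and $Y'=f_j(X_j)+\epsilon$. Put $\pi_\tau=P(T_\tau\mid U)$ and $\pi=\sum_\tau\pi_\tau\le1$. Nonnegativity of relative entropy gives $\mathcal I_{\{j\}}\le E\log\{\psi(\epsilon)/Q(Y'\mid U)\}$ for the conditional density
$$
Q(y\mid U)=(1-\pi/2)\psi(y)+\sum_\tau(\pi_\tau/2)\,\psi(y-\beta_\tau c_\tau).
$$
Outside the tails the logarithm is at most $-\log(1-\pi/2)\le\pi$. This contributes at most $\sum_\tau k_\tau/n$.

On $T_\tau$, keeping only the first component of $Q$ bounds the conditional mean of the logarithm by $\beta_\tau^2c_\tau^2/(2\sigma^2)+O(1)$. Keeping only component $\tau$ bounds it by $E(-\log\pi_\tau\mid T_\tau)+O(1)$. On $T_\tau$ we have $\pi_\tau\ge\bar\Phi(|V_j|)$, so $-\log\pi_\tau\le V_j^2/2+|V_j|+C$. Also $E(V_j^2\mid T_\tau)=(1-\rho)c_\tau^2+O(1)$. The second bound is therefore $(1-\rho)c_\tau^2/2+O(|c_\tau|)$.

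Taking the smaller bound on each tail gives $n\mathcal I_{\{j\}}\le\{1+o(1)\}H_j$. By (A.12), $H_j\le\log p$ forces $\log p/\log n\to\infty$. Theorem 3, with $\eta/2$ in place of $\eta$, now proves part (b). ∎
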